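\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\hP}{\widehat P}
\newcommand{\hV}{\widehat V}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\cN}{\mathcal N}

\title{Fast Best-in-Class Regret from Automatic Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the fast regret bound of Girard et al.\ for
\textit{Online Pessimistic Policy Learning} in agnostic contextual bandits.
Their entropy condition and their H\"olderian error bound together force every
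sufficiently good policy to lie within a constant factor of the best-in-class
policy. After a burn-in, the importance weights are therefore bounded, and the
algorithm is a perturbation of ordinary empirical risk minimization. Two scalar
martingale inequalities and plain chaining complete the proof. It uses no
self-normalized inequality, bracketing, peeling, or recursion on past regret.
It applies to any nonnegative weight on the variance penalty, and it attains the
exponent that the original analysis reaches only under uniform overlap.
\end{abstract}

\section{Introduction}

A system that selects treatments or recommendations sees only the outcomes of its
own choices, and must use them to improve its later choices. Contextual bandits
model this problem. In the policy-based formulation, the learner is given a class
$\Pi$ and competes with its best member, with no model for the losses.

\citet{girard} proved that fast rates are possible in this formulation. Their
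algorithm, \textit{Online Pessimistic Policy Learning} (O2PL), optimizes a clipped
inverse-propensity estimate with a variance penalty. They assume an entropy bound
on $\log\Pi$ and a H\"olderian error bound (HEB), but no overlap. Their proof
develops a maximal inequality localized by realized variation, using bracketing
and adaptive truncation. It then transfers entropy to the loss class, peels over
variance shells, compares empirical and predictable variances, and solves a
recursion that couples the clipping bias to past regret.

In this paper, we show that the same two assumptions supply overlap near the
optimum. Cover $\log\Pi$ by finitely many sets of diameter one. If the excess risk
has infimum zero on one of these sets, the HEB makes the optimal policy $\pi^\star$
a limit of its members, so all of them are within a factor $e$ of $\pi^\star$. The
other sets have a positive gap, and a crude consistency argument eliminates them.
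What remains is empirical risk minimization (ERM) with bounded losses, where the
HEB is the usual Bernstein condition and the penalty is handled by the triangle
inequality.

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:setup} fixes notation. Section~\ref{sec:algorithm} states the
theorem and proves the overlap lemma. Section~\ref{sec:analysis} completes the
proof. The burn-in contributes an additive term that depends on the instance.
Appendix~\ref{app:uniform}, which the main proof does not use, removes this term
when the penalty weight is large enough.

\section{Related literature}
\label{sec:related}

The algorithm, the assumptions, and the theorem we reprove are due to
\citet[Theorem~4.4]{girard}, and we know of no other proof. The HEB for policies
comes from \citet{zenati}, who assume bounded importance weights and note its
resemblance to the Bernstein condition. Variance penalization goes back to
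\citet{maurer}, and to \citet{swaminathan} for bandit feedback.
\citet{haddouche} obtain accelerated rates for a different sequential algorithm
under coverage of the optimal actions.

Once the weights are bounded, the rate we find is the classical one for ERM under
a margin condition \citep{massart}. \citet{bibaut} extend it to adaptively
collected data with known bounds on the weights, and \citet{girard} record it for
O2PL under uniform overlap. Our contribution is the reduction to this regime.
\citet{kang} uses a related combination of compactness, a positive gap, and a
single net to analyze greedy preference learning.

The probabilistic tools are standard: martingale concentration
\citep{azuma,freedman}, chaining \citep{dudley}, and proving consistency before a
local rate \citep{vdvw}. Carrying a quadratic term inside the empirical process is
borrowed from offset analyses of ERM \citep{liang}.

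\section{Problem Setup}
\label{sec:setup}

In round $t$, the learner chooses $\pi_t\in\Pi$ from past data, receives an
independent context $X_t\sim P_X$, draws $A_t\sim\pi_t(\cdot\mid X_t)$, and observes
a loss $Y_t\in[-1,0]$ drawn from a fixed kernel given $(X_t,A_t)$. We write
$\E_{t-1}$ for expectation given the first $t-1$ rounds. Policies are conditional
densities with respect to a $\sigma$-finite measure $\nu$ on the actions. Integrals
and null sets refer to $P_X\otimes\nu$.

We work with the rewards $G_t:=-Y_t\in[0,1]$. Let $V(\pi)$ be the expected reward
of $\pi$, let $\pi^\star$ maximize $V$ over $\Pi$, and set
\[
  \Delta(\pi):=V(\pi^\star)-V(\pi),\qquad
  \Reg_T:=\sum_{t=1}^T\Delta(\pi_t).
\]
The distance $d(\pi,q):=\|\log\pi-\log q\|_\infty$ is the infimum of the
$\epsilon\ge0$ such that $e^{-\epsilon}q\le\pi\le e^{\epsilon}q$. Densities may
vanish and distances may be infinite.

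For a fixed round $t$ and an adapted sequence $\xi=(\xi_s)_{s\le t}$, write
\[
  \hP\xi:=\frac1t\sum_{s=1}^t\xi_s,\qquad
  P\xi:=\frac1t\sum_{s=1}^t\E_{s-1}\xi_s,\qquad
  \|\xi\|:=(\hP\xi^2)^{1/2}.
\]
We drop the subscript $t$ from other quantities when the round is fixed.

\section{Online Pessimistic Policy Learning}
\label{sec:algorithm}

The algorithm takes parameters $p\in[0,2)$, $\beta\in(0,1]$, and $\delta\in(0,1)$.
Its confidence levels are $\delta_t:=\delta/(t(t+1))$, and its clipping levels are
\[
  \alpha_t:=\begin{cases}1+\log(et),&\beta=1,\\ 2\vee t^\gamma,&\beta<1,\end{cases}
  \qquad \gamma:=\frac{2(1-\beta)}{2(2-\beta)+p}<\frac12.
\]
In round $t$, define for $s\le t$ the raw and clipped weights, and the estimates
\[
  w_s(\pi):=\frac{\pi(A_s\mid X_s)}{\pi_s(A_s\mid X_s)},\quad
  u_s(\pi):=w_s(\pi)\wedge\alpha_t,\quad
  \hV(\pi):=\hP[u(\pi)G],\quad
  \hs(\pi):=\|u(\pi)-1\|.
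\]
The penalty is given by $\varphi(0):=0$ and
\[
  \varphi(\sigma):=\frac{\sigma}{\sqrt t}
     \Big(\sqrt{h(\sigma)}+\sqrt{\log(1/\delta_t)}\Big),\qquad
  h(\sigma):=\begin{cases}\log\big(e/(\sigma\wedge1)\big),&p=0,\\
                          \sigma^{-p},&p>0.\end{cases}
\]

\begin{definition}[O2PL with penalty weight $\kappa\ge0$]
Start from any $\pi_1\in\Pi$. After round $t$, an oracle returns a measurable choice of
\begin{equation}\label{eq:update}
  \pi_{t+1}\in\arg\max_{\pi\in\Pi}\ \hV(\pi)-\kappa\,\varphi(\hs(\pi)).
\end{equation}
\end{definition}

For $\kappa=1$ this is Algorithm~1 of \citep{girard}, with the sign reversed and
the terms that do not depend on $\pi$ removed. When $p=0$, their definition leaves
a polylogarithm in the penalty unspecified. We use the one in their complexity
bound, $\sqrt{\log(e/\sigma)}$, held constant for $\sigma\ge1$.

\subsection{Main regret bound}

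The assumptions are those of \citep{girard}, with the implicit constants replaced
by a number $K\ge1$.

\begin{condition}[Entropy on the log scale]\label{c:entropy}
For all $\epsilon\in(0,1]$, the covering numbers satisfy
$\log N(\epsilon,\Pi,d)\le Kh(\epsilon)$.
\end{condition}

\begin{condition}[H\"olderian error bound]\label{c:heb}
For all $\pi\in\Pi$, $\ \int(\pi^\star-\pi)^2/\pi\le K\Delta(\pi)^\beta$.
\end{condition}

The integral is the variance of $\pi^\star/\pi$ under $\pi$, written as a
$\chi^2$-divergence as in \citep[Section~4.3]{girard}. In particular,
$\pi^\star\ll\pi$. Throughout, $C$ denotes a constant that depends only on
$(K,p,\beta,\kappa)$ and may change from line to line. Set
\[
  L_t:=\log(3/\delta_t)\ge1+\log t,\qquad
  \theta:=\frac{2}{2(2-\beta)+\beta p}\le1 .
\]

\begin{theorem}\label{thm:main}
Suppose Conditions~\ref{c:entropy} and~\ref{c:heb} hold, and let $\kappa\ge0$. There
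is a deterministic $t_0$, which depends on the instance and is at most
polylogarithmic in $1/\delta$, such that with probability at least $1-\delta$, for
all $T\ge1$,
\begin{equation}\label{eq:main}
  \Reg_T\le C\sum_{t=1}^T\Big(\frac{L_t}{t}\Big)^{\theta}
   +C\,t_0\min\{1/\delta,\ \alpha_TL_T\}\log(eT).
\end{equation}
Consequently, with $\widetilde{\mathcal O}$ hiding polylogarithmic factors in $T$
and $1/\delta$,
\[
  \Reg_T=\begin{cases}
   \mathcal O(\log^2T)&\text{if $\beta=1$ and $p=0$, for each fixed $\delta$},\\[2pt]
   \widetilde{\mathcal O}\Big(T^{\frac{2(1-\beta)+\beta p}{2(2-\beta)+\beta p}}\Big)
     &\text{for all $\beta\in(0,1]$ and $p\in[0,2)$}.
  \end{cases}
\]
\end{theorem}

The first consequence uses the first entry of the minimum. The second uses the
other entry and $\gamma\le(1-\beta)\theta\le1-\theta$. Since
\[
  1-\theta=\frac{2(1-\beta)+\beta p}{2(2-\beta)+\beta p}
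  \le\frac{2(1-\beta)+p}{2(2-\beta)+p},
\]
taking $\kappa=1$ gives every case of \citep[Theorem~4.4]{girard}. The exponent is
strictly smaller when $\beta<1$ and $p>0$.

\subsection{Discussion of the overlap assumption}

The conditions allow unbounded weights. For example, they hold for the two
densities $\pi^\star(a)=1$ and $q(a)=\frac32\sqrt a$ on $(0,1)$ with reward $1-a$.
The next lemma shows that this can only happen away from the optimum.

\begin{lemma}[Automatic overlap]\label{lem:overlap}
There are a set $\Pi_0\subseteq\Pi$ and a number $\Delta_0\in(0,1]$ such that
$\Pi_0$ contains every policy with $\Delta(\pi)<\Delta_0$ and, outside a single
null set,
\[
  e^{-1}\pi^\star\le\pi\le e\,\pi^\star\qquad\text{for all }\pi\in\Pi_0 .
\]
\end{lemma}

\begin{proof}
By Condition~\ref{c:entropy}, $\Pi$ is a finite union of sets of $d$-diameter at
most $1$. Let $\Pi_0$ be the union of those on which $\inf\Delta=0$. Let $\Delta_0$
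be the smallest of the remaining infima, or $1$ if none remain.

Let $B$ be one of the sets with $\inf_B\Delta=0$, and take $q_n\in B$ with
$\Delta(q_n)\to0$. By Cauchy--Schwarz and Condition~\ref{c:heb},
$\int|q_n-\pi^\star|\le(K\Delta(q_n)^\beta)^{1/2}\to0$. A subsequence therefore
converges to $\pi^\star$ almost everywhere. Wherever it does, the inequalities
$e^{-1}q_n\le\pi\le e\,q_n$ pass to the limit for all $\pi\in B$ at once.
\end{proof}

The observations almost surely avoid this null set, so we ignore it from now on.

\paragraph{On the constants.} Beyond $(K,p,\beta)$, the instance
enters~\eqref{eq:main} only through the dependence of $t_0$ on $\Delta_0$. For fixed
$\delta$ this affects only a lower-order term of size $\mathcal O(\log T)$, but
$t_0$ can be large: for $\beta=1$ it is exponential in $K/\Delta_0$. The argument of
\citep{girard} involves no such gap. It does need the penalty to dominate a
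confidence width that is established up to a constant factor, which amounts to
taking $\kappa$ large enough. Appendix~\ref{app:uniform} gives a short proof of
that version too.

\section{Regret analysis}
\label{sec:analysis}

We first show that the iterates enter $\Pi_0$. We then bound one empirical process
on $\Pi_0$, and finally apply the optimality of $\pi_{t+1}$. The following
elementary facts are used throughout.

\paragraph{Concentration.} Let $\xi$ be bounded and adapted, and let
$x,b,\lambda>0$ be fixed. Each of the following holds with probability at least
$1-e^{-x}$:
\begin{align}
  (\hP-P)\xi&\le b\sqrt{2x/t}&&\text{if }|\xi_s|\le b,\label{eq:azuma}\\
  (\hP-P)\xi&\le\lambda P\xi^2+x/(\lambda t)&&\text{if }\lambda\xi_s\le1.
  \label{eq:freedman}
\end{align}
The first is the Azuma--Hoeffding inequality. The second is a form of Freedman's
inequality: $e^y\le1+y+y^2$ for $y\le1$ gives
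$\E_{s-1}e^{\lambda\xi_s}\le\exp(\lambda\E_{s-1}\xi_s+\lambda^2\E_{s-1}\xi_s^2)$,
and Markov's inequality applies to the resulting supermartingale.

\paragraph{Nets.} For $\epsilon\le1$, every subset of $\Pi$ contains an
$\epsilon$-net of itself of log-cardinality at most
$Kh(\epsilon/2)\le4Kh(\epsilon)$. All nets below are of this kind.

\paragraph{The penalty.} The function $\varphi$ is nondecreasing and
$\varphi(\sigma)/\sigma$ is nonincreasing. Hence $\varphi$ is subadditive, and
$\varphi(z)\le(z+\epsilon)\varphi(\epsilon)/\epsilon$. For $\epsilon\in[1/t,1]$ and
$z\ge0$ we thus have
\begin{equation}\label{eq:phi}
  h(\epsilon)\vee L\le L\epsilon^{-p},\qquad
  \varphi(z)\le2(z+\epsilon)\sqrt{L\epsilon^{-p}/t}.
\end{equation}

\paragraph{Clipping.} Let $v_t:=P(w(\pi^\star)-1)^2$. Condition~\ref{c:heb} gives
$v_t\le\frac Kt\sum_{s\le t}\Delta(\pi_s)^\beta\le K$. Since $\alpha\ge2$, we have
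$(w-\alpha)_+\le(w-1)^2/(4(\alpha-1))\le(w-1)^2/\alpha$, and so
\begin{equation}\label{eq:bias}
  P[u(\pi)G]\le V(\pi)\ \text{ for all }\pi\in\Pi,\qquad
  P[u(\pi^\star)G]\ge V(\pi^\star)-v_t/\alpha .
\end{equation}

\subsection{Burn-in control via a single net}

\begin{lemma}\label{lem:burnin}
There is a deterministic integer $t_0$, at most polylogarithmic in $1/\delta$, such
that for every $t\ge t_0$ we have $\alpha_t\ge8$, $L_t\le t$, and
$\Pr(\pi_{t+1}\notin\Pi_0)\le\delta_t/3$.
\end{lemma}

\begin{proof}
Let $\cN$ be an $\eta$-net of $\Pi$ with $\eta:=\Delta_0/8$, and put
$\zeta_t:=\alpha_t\sqrt{2(\log(|\cN|+1)+L_t)/t}$. By~\eqref{eq:azuma}
and~\eqref{eq:bias}, with probability at least $1-\delta_t/3$,
\[
  \hV(q)\le V(q)+\zeta\ \text{ for all }q\in\cN,\qquad
  \hV(\pi^\star)\ge V(\pi^\star)-K/\alpha-\zeta .
\]
Also $\varphi(\hs(\pi^\star))\le\varphi(\alpha)\le2\zeta$. Take $q\in\cN$ within
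distance $\eta$ of $\pi_{t+1}$, so that $u(\pi_{t+1})\le e^\eta u(q)$ and
$V(q)\le e^\eta V(\pi_{t+1})$. By~\eqref{eq:update},
\[
  V(\pi^\star)-K/\alpha-(1+2\kappa)\zeta
  \le\hV(\pi_{t+1})\le e^\eta\,\hV(q)\le e^{2\eta}V(\pi_{t+1})+2\zeta .
\]
As $e^{2\eta}-1\le\Delta_0/2$, this gives
$\Delta(\pi_{t+1})\le\Delta_0/2+K/\alpha_t+(3+2\kappa)\zeta_t$. Let $t_0$ be the first
time from which this bound stays below $\Delta_0$ and the inequalities
$\alpha_t\ge8$ and $L_t\le t$ hold. It is finite and at most polylogarithmic in
$1/\delta$, because $\alpha_t\to\infty$, $\alpha_t\le Ct^a$ for some $a<1/2$, and
$L_t\le C\log(et/\delta)$.
\end{proof}

\subsection{A uniform bound on the near-optimal policies}

Fix $t\ge t_0$. Define the target rate $\rho$, a net radius $\epsilon$, and a
coefficient $\lambda$ by
\[
  \rho:=(L/t)^\theta,\qquad
  \epsilon:=\rho^{\beta/2}\in[1/t,1],\qquad
  \lambda:=\frac{\rho^{1-\beta}}{288K}.
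\]
The definition of $\theta$ gives
\begin{equation}\label{eq:balance}
  L\epsilon^{-p}/t=\rho^{2-\beta}.
\end{equation}
For $\pi\in\Pi_0$, set
\[
  g_s(\pi):=\big(w_s(\pi)-w_s(\pi^\star)\big)\mathbf 1\{\pi_s\in\Pi_0\},\qquad
  f_s(\pi):=g_s(\pi)G_s+\lambda g_s(\pi)^2 .
\]
The quadratic term is there to absorb the penalty.

\begin{lemma}\label{lem:uniform}
With probability at least $1-\delta_t/3$, the following holds. If at least half of
$\pi_1,\dots,\pi_t$ lie in $\Pi_0$, then
$\hP f(\pi)\le-\Delta(\pi)/4+C\rho$ for all $\pi\in\Pi_0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:overlap}, ratios of policies in $\Pi_0$ are at most $e^2<8$. Hence
$|g_s|\le8$, and $|g_s(\pi)-g_s(q)|\le8d(\pi,q)$ by the mean value theorem. It
follows that
\begin{equation}\label{eq:f}
  |f_s|\le2|g_s|\le16,\qquad
  |f_s(\pi)-f_s(q)|\le9d(\pi,q),\qquad
  Pg(\pi)^2\le8K\Delta(\pi)^\beta .
\end{equation}
The last bound holds because
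$\int(\pi-\pi^\star)^2/\pi_s\le8\int(\pi-\pi^\star)^2/\pi$ when $\pi_s\in\Pi_0$.

For $j\ge0$, let $\cN_j$ be a net of $\Pi_0$ of radius $\epsilon_j:=2^{-j}\epsilon$,
and put $x_j:=22K(1+j)2^{jp}\,t\rho^{2-\beta}$. Since
$h(\epsilon_j)\le(1+j)2^{jp}h(\epsilon)$, \eqref{eq:phi} and~\eqref{eq:balance} give
$x_j\ge\log(|\cN_j||\cN_{j+1}|)+L+j+1$.
Apply~\eqref{eq:freedman} with $x=x_0$ to $f(q)$ for each $q\in\cN_0$.
Apply~\eqref{eq:azuma} with $x=x_j$ and $b=18\epsilon_j$ to $f(q')-f(q)$ for each pair
$(q,q')\in\cN_j\times\cN_{j+1}$ with $d(q,q')\le2\epsilon_j$. The total failure
probability is at most $e^{-L}(e^{-1}+\sum_{j\ge0}e^{-j-1})\le\delta_t/3$.

Given $\pi\in\Pi_0$, choose $q_j\in\cN_j$ within distance $\epsilon_j$ of $\pi$. Then
$f(q_j)\to f(\pi)$ uniformly, and telescoping gives
\[
  (\hP-P)f(\pi)\le\lambda Pf(q_0)^2+\frac{x_0}{\lambda t}
     +\sum_{j\ge0}18\epsilon_j\sqrt{2x_j/t}
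  \le2\lambda Pf(\pi)^2+C\rho .
\]
Here we used $Pf(q_0)^2\le2Pf(\pi)^2+162\epsilon^2$, the convergence of
$\sum_j\sqrt{1+j}\,2^{-j(1-p/2)}$, and the fact that $\lambda\epsilon^2$,
$\rho^{2-\beta}/\lambda$, and $\epsilon\rho^{1-\beta/2}$ are constant multiples of
$\rho$.

Policies in $\Pi_0$ have a common support, so
$\E_{s-1}[g_s(\pi)G_s]=-\Delta(\pi)\mathbf 1\{\pi_s\in\Pi_0\}$. If at least half of
these indicators equal one, then~\eqref{eq:f} yields
\[
  \hP f(\pi)\le-\tfrac12\Delta(\pi)+9\lambda Pg(\pi)^2+C\rho
  \le-\tfrac12\Delta(\pi)+\tfrac14\rho^{1-\beta}\Delta(\pi)^\beta+C\rho .
\]
The claim follows from $\rho^{1-\beta}\Delta^\beta\le\rho+\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the events of Lemmas~\ref{lem:burnin} and~\ref{lem:uniform} for all
$t\ge t_0$, and on the event
\begin{equation}\label{eq:markov}
  \sum_{s\le t_0}w_s(\pi^\star)^2\le3(1+K)t_0/\delta .
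\end{equation}
Since $\E\,w_s(\pi^\star)^2\le1+K$, Markov's inequality shows
that~\eqref{eq:markov} fails with probability at most $\delta/3$. As
$\sum_t\delta_t=\delta$, all these events hold together with probability at least
$1-\delta$. On their intersection, $\pi_s\in\Pi_0$ for every $s>t_0$.

Fix $t\ge2t_0$ and let $D:=u(\pi_{t+1})-u(\pi^\star)$. The triangle inequality gives
$\hs(\pi^\star)\le\hs(\pi_{t+1})+\|D\|$. We use~\eqref{eq:update} and the
subadditivity of $\varphi$, then~\eqref{eq:phi} and~\eqref{eq:balance}, and then the
AM--GM inequality:
\[
  -\hP[DG]\le\kappa\,\varphi(\|D\|)
  \le2\kappa\rho^{1-\beta/2}\|D\|+2\kappa\rho
  \le\lambda\|D\|^2+C\rho .
\]
If $\pi_s\in\Pi_0$, both weights in $D_s$ are below $8\le\alpha_t$, so
$D_s=g_s(\pi_{t+1})$. The other rounds have $s\le t_0$ and $f_s=0$. With
$S_t:=\sum_{s\le t_0}(|D_s|+\lambda D_s^2)$, Lemma~\ref{lem:uniform} therefore gives
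\[
  -C\rho\le\hP[DG+\lambda D^2]\le\hP f(\pi_{t+1})+S_t/t
  \le-\tfrac14\Delta(\pi_{t+1})+C\rho+S_t/t .
\]
It remains to bound $S_t$. Since $\pi_{t+1}\le e\,\pi^\star$, we have
$|D_s|\le e\,w_s(\pi^\star)$, so $S_t\le Ct_0/\delta$ by~\eqref{eq:markov}. We also
have $|D_s|\le\alpha_t$ and $\lambda\alpha_t\le L_t$; the latter follows from
$\alpha_t\le2L_t$ if $\beta=1$, and from $\alpha_t\le2t^{(1-\beta)\theta}$ otherwise.
Hence $S_t\le2t_0\alpha_tL_t$ as well, and
\[
  \Delta(\pi_{t+1})\le C\Big(\frac{L_t}{t}\Big)^\theta
    +\frac{Ct_0}{t}\min\{1/\delta,\ \alpha_tL_t\}.
\]
Summing over $2t_0\le t<T$, and bounding the regret of each of the first $2t_0$
rounds by one, proves~\eqref{eq:main}. \qed

\section{Conclusion}

Under log-scale entropy control and a H\"olderian error bound, the near-optimal
policies have bounded ratios. This reduces the analysis of O2PL to a consistency
argument followed by a standard ERM bound, and it yields the full-information
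exponent even with no variance penalty. Our analysis uses pessimism only in the
appendix, to make the bound independent of the gap $\Delta_0$. The reduction relies
on the sup norm on $\log\Pi$, and we do not know whether it has an analogue under
weaker entropy conditions.

\appendix
\section{Gap-free constants under a large penalty}
\label{app:uniform}

This appendix recovers the exponents of \citep{girard} with constants that depend
only on those in the two conditions. It uses the elementary
facts~\eqref{eq:freedman}--\eqref{eq:bias}, and none of the preceding lemmas.

\begin{theorem}\label{thm:gapfree}
Suppose Conditions~\ref{c:entropy} and~\ref{c:heb} hold. There is
$\kappa_0=\kappa_0(K,p)$ such that, for $\kappa\ge\kappa_0$, with probability at least
$1-\delta$,
\[
  \Reg_T\le C\,L_T^{C}\;T^{\frac{2(1-\beta)+p}{2(2-\beta)+p}}
  \qquad\text{for all }T\ge1 .
\]
\end{theorem}

For $\beta=1$ and $p=0$ this gives an unspecified power of $\log T$; the power $2$
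comes from Theorem~\ref{thm:main}. The recursion in \citep{girard} appears to share
this limitation, since its term $C\,\Reg_t/(t\alpha_t)$ alone permits growth like
$(\log T)^C$.

We keep the pessimism argument of \citep{girard} and replace their maximal
inequality by a one-sided bound. Let $\xi$ be bounded and adapted, with $\lambda>0$
and $\lambda\xi_s\ge-1/2$. The inequality $e^{y-y^2}\le1+y$ for $y\ge-1/2$
\citep[Lemma~1]{cms} gives
$\E_{s-1}e^{\lambda\xi_s-\lambda^2\xi_s^2}\le e^{\lambda\E_{s-1}\xi_s}$, as in
\citep{wintenberger,girard}. Hence, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:realized}
  (\hP-P)\xi\le\lambda\|\xi\|^2+x/(\lambda t).
\end{equation}
For nonnegative $\xi$, every $\lambda>0$ is allowed. We therefore chain through
increasing lower approximations, which avoids the adaptive truncation usual in
bracketing arguments \citep{ossiander}.

\begin{lemma}[Monotone chaining]\label{lem:monotone}
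Fix $t$ and suppose that $r_t:=(\alpha_tL_t/t)^{1/(2+p)}\le1$. There is
$\kappa_0=\kappa_0(K,p)$ such that, with probability at least $1-\delta_t/3$,
\[
  (\hP-P)[(u(\pi)-1)G]\le\kappa_0\,\varphi(\hs(\pi)\vee r_t)
  \qquad\text{for all }\pi\in\Pi .
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $(K,p)$. Let $\epsilon_j:=2^{-j}$ and
$H_j:=h(\epsilon_j)\vee L$. For each $\pi$, choose $q_j$ within distance $\epsilon_j$
of $\pi$ in a fixed $\epsilon_j$-net of $\Pi$, and set
$\ell_j:=e^{-3\epsilon_j}u(q_j)$. Then
$e^{-4\epsilon_j}u(\pi)\le\ell_j\le e^{-2\epsilon_j}u(\pi)\le\ell_{j+1}$, so
\begin{equation}\label{eq:links}
  0\le\ell_{j+1}-\ell_j\le u(\pi)-\ell_j\le4\epsilon_ju(\pi).
\end{equation}
For each $j\ge0$ and $k\in\{1,\dots,2t\}$, apply~\eqref{eq:realized} with
$\lambda=\sqrt{H_j/t}/(2k\epsilon_j)$ and $x=C_1H_j$ to all the links
$(\ell_{j+1}-\ell_j)G$ and, if $\epsilon_j\ge r$, to all the roots $(\ell_j-1)G$. The
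links are admissible because they are nonnegative. The roots are admissible because
they are at least $-1$, and $H_j\le L\epsilon_j^{-p}\le t\epsilon_j^2$ gives
$\lambda\le1/2$. Level $j$ involves at most $e^{CH_j}$ applications, and
$j+L\le CH_j$. For $C_1$ large enough, the total failure probability is thus at most
$e^{-L}=\delta_t/3$. Outside the failure event, each of these sequences satisfies
\begin{equation}\label{eq:level}
  \|\xi\|\le9k\epsilon_j\quad\Longrightarrow\quad
  (\hP-P)\xi\le Ck\epsilon_j\sqrt{H_j/t}.
\end{equation}

Given $\pi$, put $\sigma:=\hs(\pi)\vee r\le\alpha\le2t$ and $k:=\lceil\sigma\rceil$. Let
$i$ be the largest index with $k\epsilon_i\ge\sigma$. Then $k\epsilon_i<2\sigma$.
Moreover $\epsilon_i\ge\sigma\wedge1\ge r$, since $k=1$ if $\sigma\le1$ and $i=0$
otherwise. As $\|u(\pi)\|\le1+\sigma\le2k$, \eqref{eq:links} shows that the root at
level $i$ and the links at levels $j\ge i$ satisfy the hypothesis
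of~\eqref{eq:level}. Their sum converges uniformly to $(u(\pi)-1)G$. Using
$H_{i+m}\le(1+m)2^{mp}H_i$ and $H_i\le h(\sigma)+3\log(1/\delta_t)$, we get
\[
  (\hP-P)[(u(\pi)-1)G]\le C\sum_{j\ge i}k\epsilon_j\sqrt{H_j/t}
  \le C\sigma\sqrt{H_i/t}\le\kappa_0\,\varphi(\sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gapfree}]
Fix $t$ with $r\le1$, and let $\xi:=u(\pi^\star)-1$. Then $|\xi_s|\le\alpha$,
$P\xi^2\le v_t$, and $\alpha L/t\le r^2$. Apply~\eqref{eq:freedman} with $x=L$ to
$-\xi G$ with $\lambda=1/\alpha$, and to $\xi^2$ with $\lambda=1/\alpha^2$. With
probability at least $1-2\delta_t/3$,
\[
  (P-\hP)[\xi G]\le v_t/\alpha+r^2,\qquad
  \hs(\pi^\star)^2/\alpha\le2v_t/\alpha+r^2 .
\]
Also, \eqref{eq:phi} with $\epsilon=r$ gives $\varphi(z)\le z^2/\alpha+3r^2$. We
combine these bounds with~\eqref{eq:bias}, Lemma~\ref{lem:monotone},
and~\eqref{eq:update}, using $\kappa\ge\kappa_0$:
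\begin{align*}
  \Delta(\pi_{t+1})
  &\le\hV(\pi^\star)-\hV(\pi_{t+1})+\kappa_0\,\varphi(\hs(\pi_{t+1})\vee r)
      +2v_t/\alpha+r^2\\
  &\le\kappa\,\varphi(\hs(\pi^\star))+\kappa_0\,\varphi(r)+2v_t/\alpha+r^2
   \ \le\ C(v_t/\alpha+r^2).
\end{align*}
The final bound is trivial if $r>1$. Write $F_t:=\Reg_t$. Jensen's inequality gives
$v_t\le K(F_t/t)^\beta$, so with probability at least $1-\delta$,
\[
  F_{t+1}-F_t\le\frac{C}{\alpha_t}\Big(\frac{F_t}{t}\Big)^\beta+Cr_t^2
  \qquad\text{for all }t\ge1 .
\]
If $\beta=1$, we iterate and use $\sum_{t\le T}1/(t\alpha_t)\le\log\alpha_T$ to obtain
\[
  F_T\le C\alpha_T^C\Big(1+\sum_{t\le T}r_t^2\Big)\le CL_T^C\,T^{p/(2+p)} .
\]
If $\beta<1$, let $\tau:=2/(2(2-\beta)+p)<1$. Then $\gamma=(1-\beta)\tau$ and
$r_t^2\le CL_t\,t^{-\tau}$. Summing, with $F_t\le F_T$, gives
\[
  F_T\le CF_T^\beta\,T^{(1-\beta)(1-\tau)}+CL_T\,T^{1-\tau}.
\]
One of the two terms is at least $F_T/2$, and in either case
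$F_T\le CL_T\,T^{1-\tau}$.
\end{proof}

\end{document}
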